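# Sharp lower bounds for the Sobolev error of Bernstein copulas under complete dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saekow and Tasena proved that the empirical Bernstein copula converges under Sobolev distances and used it to estimate the measures of complete dependence $\zeta_1$, $r$ and $\omega$. We determine how well any Bernstein copula of degree $m$ can do when $V=h(U)$ for uniform variables $U$ and $V$. For every such $h$ and every $1\le p<\infty$, the $p$th power of the least Sobolev $L^p$-error, multiplied by $\sqrt m$, converges to an explicit multiple of a weighted length of the graph of $h$, which may be infinite. The empirical Bernstein copula of $n$ independent observations attains this limit almost surely when $m\to\infty$ and $m^2\ln\ln n=o(n)$. We also identify the Bernstein copulas that maximize the three measures in each degree. For fixed $0<\varepsilon\le1$ and large $m$, restricting Spearman's rho to $|\rho|\le1-\varepsilon$ lowers the maxima by the exact order $\sqrt{\varepsilon/m}$ for $r$ and $\omega$, and $\varepsilon^{5/6}\sqrt{\ln(2/\varepsilon)/m}$ for $\zeta_1$.

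**Mathematics Subject Classification (2020).** 62H05, 62H20, 41A36, 49J45

**Keywords.** Bernstein estimator, copula, complete dependence, Sobolev distance, lower bound

## 1. Introduction

By Sklar's Theorem [24], the dependence between two continuous random variables is described by a unique copula. The dependence is called complete when the second variable is a function of the first. It is detected by the measure $\zeta_1$ of Trutschnig [26] and by the measure $r$ of Dette et al. [10], now also known as Chatterjee's coefficient [7]. The measure $\omega$ of Siburg and Stoimenov [23] detects complete dependence in both directions. Unlike Spearman's rho, these measures treat monotone and nonmonotone functions alike. They are continuous under Sobolev distances but not under the uniform distance.

Saekow and Tasena [21] proved that the empirical Bernstein copula of Janssen et al. [14] is consistent under Sobolev distances. Their rates involve the approximation error $\|B_m(C)-C\|_p$, which they bound by $O(m^{-1/2})$ when $p=1$ and $C$ has a bounded Hessian. No completely dependent copula is this smooth.

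Other work gives pointwise asymptotics for the derivative of the estimator [15], its uniform consistency for continuous Markov kernels [22], and rates for checkerboard estimators under Lipschitz conditions [5]. Rockel [20] gives a formula for $r$ on Bernstein copulas. As far as we know, neither the least Sobolev error under complete dependence nor the largest dependence that a Bernstein copula can express has been determined.

In this work, we answer both questions. Our lower bounds hold for $B_m(A)$ with an arbitrary copula $A$, and hence for every estimator of this form, however $A$ is computed from the data. They do not concern estimators of other forms.

1. For $m\ge2$, the Sobolev $L^1$-error at a completely dependent copula is at least $\frac12\prod_{k=1}^m\frac{2k}{2k+1}$. Only the two monotone cases attain this bound, and only their Bernstein copulas maximize $\zeta_1$, $r$ and $\omega$ (Theorem 3.2).

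2. For the copula of $(U,h(U))$, with $h$ any measure-preserving function, the exact asymptotic constant is a multiple of the length of the graph of $h$ for the line element $\sqrt{u(1-u)\,dv^2+v(1-v)\,du^2}$ (Theorem 3.6). The estimator of [21] attains it at the degrees recommended there. Examples of infinite length show that the relaxation proposed in [21, Remark 3.5] needs a further hypothesis.

3. Among all copulas, $r=1$ is compatible with every value of Spearman's rho [4]. Among Bernstein copulas there is a trade-off. For a fixed bound on $|\rho|$ and large $m$, we find its exact order, which is different for $\zeta_1$ than for $r$ and $\omega$ (Theorem 3.10).

Several ideas come from elsewhere. The inequality behind the first result is the diagonal case of Abreu's majorization theorem for spin coherent states [1], which extends that of Lieb and Solovej [16]. See [19] for Poisson weights and [11] for equality in the rank-one case. The first result is an application of this inequality, and the other two are our main contribution.

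The closest predecessor of the second result is Hoeffding's work [13] on the $L^1$-error of Bernstein-type polynomials in one variable, where the weight $\sqrt{u(1-u)}$ already appears. Perimeters are known to arise as limits of smoothing errors and nonlocal energies for translation-invariant kernels [2, 8, 17]. To handle arbitrary Bernstein coefficients, we combine the method of Modica and Mortola [18] with a binomial version of a Gaussian gradient bound of Bakry and Ledoux [6].

Section 2 fixes the notation, Section 3 contains the results and their proofs, and Section 4 evaluates the bounds at the degrees used in [21].

## 2. Basic concepts and terminologies

Let $\mathbb I=[0,1]$ and $Q=(0,1)^2$, and let $\lambda$ be Lebesgue measure. Double integrals are taken over $Q$, and $K$ denotes a constant that may change between occurrences. For $1\le p<\infty$, put $\|A\|_p^p=\iint|\partial_uA|^p$. For a copula $C$, write $g=\partial_uC$ and $C^\perp(u,v)=C(v,u)$. Then
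$$\zeta_1(C)=3\iint|g-v|,\qquad r(C)=6\iint g^2-2,\qquad \omega(C)^2=\frac{r(C)+r(C^\perp)}2,$$
and Spearman's rho is $\rho(C)=12\iint C-3$. The functionals $\zeta_1$, $r$ and $\rho$ are Lipschitz under $\|\cdot\|_1$. Since $\int g(u,v)\,du=v$,
$$1-r(C)=6\iint g(1-g),\qquad 1-\zeta_1(C)=6\iint\big(\min(g,v)-gv\big).\tag{2.1}$$

For a measure-preserving $h:\mathbb I\to\mathbb I$, let $C_h$ be the copula of $(U,h(U))$ with $U$ uniform. These are the completely dependent copulas. With $T_v=h^{-1}[0,v]$, we have $\partial_uC_h=\chi_h$ a.e., where $\chi_h(u,v)=1_{T_v}(u)$. The functions $\mathrm{id}(u)=u$ and $1-u$ give the Fréchet bounds $M$ and $W$.

Let $P_{i,m}(u)=\binom miu^i(1-u)^{m-i}$ and
$$B_m(A)(u,v)=\sum_{i,j=0}^mA\Big(\frac im,\frac jm\Big)P_{i,m}(u)P_{j,m}(v).$$
The Bernstein copulas of degree $m$ form the compact convex set $\mathcal B_m=\{B_m(A):A\text{ is a copula}\}$. For $D=B_m(A)\in\mathcal B_m$, put $f_{ij}=m\big(A(\frac{i+1}m,\frac jm)-A(\frac im,\frac jm)\big)$. Then
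$$\partial_uD(u,v)=\sum_{i=0}^{m-1}\sum_{j=0}^mf_{ij}P_{i,m-1}(u)P_{j,m}(v),\qquad 0\le f_{ij}\le1,\qquad \sum_if_{ij}=j.\tag{2.2}$$
In particular, $0<\partial_uD<1$ on $Q$. Write $M_m=B_m(M)$ and $W_m=B_m(W)$. The coefficients of $M_m$ are $f_{ij}=1_{\{i<j\}}$, and $\partial_uW_m(u,v)=\partial_uM_m(1-u,v)$.

Let $C_n$ be the empirical copula of $n$ i.i.d. observations with continuous marginals and copula $C$. The Bernstein estimator is $C_{m,n}=B_m(C_n)$. It belongs to $\mathcal B_m$ when $m$ divides $n$. In general, $C_n$ is uniformly within $2/n$ of the copula that interpolates it bilinearly on the grid of mesh $1/n$. Thus the partial derivatives of $C_{m,n}$ are within $4m/n$ of those of a member of $\mathcal B_m$.

**Theorem 2.1.** *Let $C$ be any copula.*

1. [25, Theorem 3] *$\|B_m(C)-C\|_1\to0$.*
2. [21, proof of Theorem 3.2], [14, Lemma 1] *Almost surely,*
$$\|C_{m,n}-B_m(C)\|_1\le\pi\sqrt m\,\sup|C_n-C|=O\Big(\sqrt{m\ln\ln n/n}\Big).$$

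Next, put $\sigma(u)=\sqrt{u(1-u)}$ and $\nabla_\sigma G=(\sigma(u)\partial_uG,\sigma(v)\partial_vG)$. For $G\in BV_{\rm loc}(Q)$, let $\mu_G$ be the total variation of the vector measure $\nabla_\sigma G$. For a bounded, continuous and positive function $a$ on $(0,1)$, define
$$L_a(h)=\int_Qa(v)\,d\mu_{\chi_h},\qquad L(h)=\mu_{\chi_h}(Q).$$
Both are taken to be infinite if $\chi_h\notin BV_{\rm loc}(Q)$. If $h$ is piecewise linear, then
$$L_a(h)=\int a(v)\sqrt{u(1-u)\,dv^2+v(1-v)\,du^2}$$
along the graph of $h$, including the vertical segments at its jumps. For example, $L_a(\mathrm{id})=\sqrt2\int a\sigma$ and $L(\mathrm{id})=\pi\sqrt2/8$.

We use the compactness, slicing and coarea theorems for functions of bounded variation [3, Chapter 3]. For an open $\Omega\subseteq Q$, the map $G\mapsto\int_\Omega a\,d\mu_G$ is lower semicontinuous in $L^1$. Indeed, it is the supremum of $\iint G\,[\partial_u(\sigma(u)\psi_1)+\partial_v(\sigma(v)\psi_2)]$ over $\psi\in C_c^1(\Omega;\mathbb R^2)$ with $|\psi|\le a$.

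Finally, $\Phi$ is the standard normal distribution function and $\gamma=\Phi'\circ\Phi^{-1}$. The function $\gamma$ is symmetric about $1/2$. On $(0,1/2]$ it is increasing and $\gamma(t)\asymp t\sqrt{\ln(1/t)}$.

## 3. Sobolev error of Bernstein estimator

### 3.1. Fixed degree

The inequality in the first lemma follows from [1]. We give a direct proof, which is a commutative form of the channel argument of [1, 16], together with the equality case that we need.

**Lemma 3.1.** *Let $m\ge2$, $D\in\mathcal B_m$ and $0<v<1$. If $T\subseteq\mathbb I$ has measure $t\in(0,1)$, then*
$$\int_T\partial_uD(u,v)\,du\le M_m(t,v).$$
*Up to null sets, equality holds only for $D=M_m$, $T=[0,t]$ and for $D=W_m$, $T=[1-t,1]$.*

*Proof.* For a bounded $f$, let $F_f(s)=\sup_{\lambda(S)=s}\int_Sf$. Let $R_kf$ be obtained by averaging $f$ over each interval $[\frac ik,\frac{i+1}k)$. The function $F_{R_kf}$ is linear between the points $i/k$. At those points it is at most $F_f$, with equality when $f$ is nonincreasing. Hence, if $F_f\le F_{f^*}$ and $f^*$ is nonincreasing, the pair $R_kf$, $R_kf^*$ has the same two properties.

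If $f$ takes the values $a_0,\dots,a_{k-1}$ on $k$ equal intervals, then $R_{k+1}f$ takes the values $\frac ika_{i-1}+(1-\frac ik)a_i$ for $0\le i\le k$. These are the coefficients of $\sum a_iP_{i,k-1}$ in the basis $(P_{i,k})$. The coefficients of a fixed polynomial $q$ in this basis are $q(i/k)+O(1/k)$, since those of $u^l$ are $\binom il/\binom kl$.

Now let $f$ have values $a_0,\dots,a_{m-1}\in\mathbb I$ with integer sum $j$, and let $f^*=1_{[0,j/m)}$. Then $F_f\le F_{f^*}$, and $R_k\cdots R_{m+1}f\to\sum a_iP_{i,m-1}$ uniformly. The corresponding convergence holds for $f^*$, so
$$\sum_ia_i\int_TP_{i,m-1}\le\sum_{i<j}\int_0^tP_{i,m-1}.\tag{3.1}$$
Taking $a_i=f_{ij}$, multiplying by $P_{j,m}(v)$ and summing over $j$ proves the inequality.

Equality forces equality in (3.1) for every $j$. From $j=1$, some index $i$ satisfies $\int_TP_{i,m-1}=\int_0^t(1-u)^{m-1}du$.

Suppose that $0<i<m-1$. The function $P_{i,m-1}^{1/(m-1)}$ is concave, so its decreasing rearrangement $\psi$ is concave, with $\psi(0)<1$ and $\psi(1)=0$. Thus $\psi(u)/(1-u)$ is nondecreasing. Since $\psi^{m-1}-(1-u)^{m-1}$ has integral zero, it changes sign exactly once, from negative to positive. Its integral over $[0,t]$ is therefore negative, a contradiction.

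Hence $i\in\{0,m-1\}$, and $T$ is $[0,t]$ or $[1-t,1]$ accordingly. In the first case, the numbers $\int_0^tP_{i,m-1}=\frac1m\sum_{l>i}P_{l,m}(t)$ strictly decrease in $i$, so equality in (3.1) gives $f_{ij}=1_{\{i<j\}}$. The second case follows by reflection. □

**Theorem 3.2.** *Let $m\ge2$ and $D\in\mathcal B_m$.*

1. *For $\kappa\in\{\zeta_1,r,\omega\}$, we have $\kappa(D)\le\kappa(M_m)$, with equality if and only if $D\in\{M_m,W_m\}$.*
2. *For every measure-preserving $h$,*
$$\|D-C_h\|_1\ge e_m:=\frac12\prod_{k=1}^m\frac{2k}{2k+1},$$
*with equality if and only if $(D,C_h)$ is $(M_m,M)$ or $(W_m,W)$.*

*Proof.* (1) By reflection, $\kappa(W_m)=\kappa(M_m)$. Let $D\notin\{M_m,W_m\}$ and fix $v\in(0,1)$. Let $g$ be the decreasing rearrangement of $\partial_uD(\cdot,v)$, and let $g^*=\partial_uM_m(\cdot,v)$, which is strictly decreasing. By Lemma 3.1, $F(t)=\int_0^t(g^*-g)$ is positive on $(0,1)$. It vanishes at both ends, so
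$$\int(g^*)^2-\int g^2=-\int F\,d(g^*+g)>0.$$
Also, $\int|g-v|=2\max_t\int_0^t(g-v)$. This is either zero or attained at an interior $t$, and in both cases it is less than $\int|g^*-v|$. Integrating in $v$ proves the claim for $r$ and $\zeta_1$. It follows for $\omega$ because $D^\perp\in\mathcal B_m$.

(2) Let $S,S'$ be independent $\mathrm{Bin}(m,v)$ variables. By Lemma 3.1,
$$\int|\partial_uD-\chi_h|\,du=2\Big(v-\int_{T_v}\partial_uD\,du\Big)\ge2\big(v-M_m(v,v)\big)=\frac1m\mathbb E|S-S'|.$$
The lemma also gives the equality cases. It remains to integrate in $v$. The value is known in an equivalent form [12], and can be found as follows.

For an integer $k$ and $\theta$ uniform on $(-\pi,\pi)$, we have $|k|=\mathbb E\frac{1-\cos k\theta}{1-\cos\theta}$. If $v$ is uniform and independent of $\theta$, then
$$(x,y,z)=\big(2\sigma(v)\sin\tfrac\theta2,\ 2\sigma(v)\cos\tfrac\theta2,\ 1-2v\big)$$
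is uniform on a hemisphere. So $x$ is uniform on $[-1,1]$ and $\mathbb E(y^2\mid x)=(1-x^2)/2$. Given $v$ and $\theta$, the mean of $\cos((S-S')\theta)$ is $(1-x^2)^m$, and $1-\cos\theta=2x^2/(x^2+y^2)$. Therefore,
$$\int_0^1\mathbb E|S-S'|\,dv=\int_0^1\big(1-(1-x^2)^m\big)\frac{1+x^2}{4x^2}\,dx=\frac m2\int_0^1(1-x^2)^m\,dx=me_m,$$
where the second equality is an integration by parts. □

Thus the theorem applies to $C_{m,n}$ for every sample without ties when $m$ divides $n$.

### 3.2. Large degree

We first show that no choice of coefficients gives an asymptotically steeper passage from 0 to 1 than the normal distribution function.

**Lemma 3.3.** *For every compact $\Omega\subset Q$, there are $\eta_m\to0$ such that, for all $D\in\mathcal B_m$, the function $g=\partial_uD$ satisfies*
$$|\nabla_\sigma g|\le\sqrt m\,\big(\gamma(g)+\eta_m\big)\quad\text{on }\Omega.$$

*Proof.* By (2.2), $g=\mathbb Ef_{SS'}$, where $S\sim\mathrm{Bin}(m-1,u)$ and $S'\sim\mathrm{Bin}(m,v)$ are independent. Let $e=(\cos\theta,\sin\theta)$. The identity $P_{i,k}'(u)=(i-ku)P_{i,k}(u)/\sigma(u)^2$ gives
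$$e\cdot\nabla_\sigma g=\sqrt m\,\mathbb E(f_{SS'}Z_m),\qquad Z_m=\cos\theta\,\frac{S-(m-1)u}{\sqrt m\,\sigma(u)}+\sin\theta\,\frac{S'-mv}{\sqrt m\,\sigma(v)}.$$
By the Berry–Esseen and Chebyshev inequalities, $|\mathbb P(Z_m\le z)-\Phi(z)|\le\min(Km^{-1/2},z^{-2})$, uniformly in $\theta$ and $(u,v)\in\Omega$. Let $\eta_m$ be the integral of this bound over $\mathbb R$.

Let $Z$ be standard normal. Since $0\le f_{SS'}\le1$, for every $z$ we have
$$\mathbb E(f_{SS'}Z_m)\le zg+\mathbb E(Z_m-z)_+\le zg+\mathbb E(Z-z)_++\eta_m.$$
At $z=-\Phi^{-1}(g)$, the right side equals $\gamma(g)+\eta_m$. □

Put $\phi_0(t)=\min(t,1-t)$. Call a continuous function $\phi$ on $Q$ *admissible* if $0<\phi(v,t)\le K\phi_0(t)$ for some $K$. For such a function, define
$$\hat\phi(v)=\int_{\mathbb R}\phi(v,\Phi(z))\,dz=\int_0^1\frac{\phi(v,t)}{\gamma(t)}\,dt,\qquad \mathcal E_m^\phi(D)=\sqrt m\iint\phi(v,\partial_uD).$$
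We need three cases, of which the last two come from (2.1):

| $\phi(v,t)$ | $\hat\phi(v)$ |
|---|---|
| $\phi_0(t)^p$ | $c_p:=2\int_0^\infty\Phi(-z)^p\,dz$ |
| $6t(1-t)$ | $6/\sqrt\pi$ |
| $6(\min(t,v)-tv)$ | $6\gamma(v)$ |

In particular, $c_1=\sqrt{2/\pi}$.

**Lemma 3.4.** *Let $\phi$ be admissible and $D_m\in\mathcal B_m$. Suppose that $\mathcal E_m^\phi(D_m)\to\ell<\infty$ along a sequence of degrees tending to infinity. Then a subsequence converges under $\|\cdot\|_1$ to some $C_h$ with $L_{\hat\phi}(h)\le\ell$.*

*Proof.* Put $g_m=\partial_uD_m$ and $G_m=\min(1,(3g_m-1)_+)$. Let $\Omega$ be an open square with closure in $Q$. By Lemma 3.3, on $\Omega$ we have
$$|\nabla G_m|\le K\sqrt m\,1_{\{1/3\le g_m\le2/3\}}\le K'\sqrt m\,\phi(v,g_m).$$
So $(G_m)$ is bounded in $W^{1,1}(\Omega)$ for every such $\Omega$, and a subsequence converges in $L^1(Q)$ to some $\chi\in BV_{\rm loc}(Q)$.

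Since $\iint\phi(v,g_m)\to0$ and $\phi$ is bounded away from zero on compact subsets of $Q$, we have $\phi_0(g_m)\to0$ in measure. As $|G_m-g_m|\le\phi_0(g_m)$, it follows that $g_m\to\chi$ in $L^1$ and $\chi\in\{0,1\}$ a.e. Each $g_m$ is nondecreasing in $v$ and satisfies $\int g_m\,du=v$. Hence $\chi=\chi_h$ for the measure-preserving function $h(u)=1-\int\chi(u,v)\,dv$.

Lemma 3.3 and the coarea formula give
$$\mathcal E_m^\phi(D_m)\ge\int_\Omega\frac{\phi(v,g_m)\,|\nabla_\sigma g_m|}{\gamma(g_m)+\eta_m}=\int_0^1\frac1{\gamma(t)+\eta_m}\int_\Omega\phi(v,t)\,d\mu_{1_{\{g_m>t\}}}\,dt.$$
For each $t\in(0,1)$, we have $1_{\{g_m>t\}}\to\chi_h$ in $L^1$. By Fatou's lemma and lower semicontinuity, $\ell\ge\int_\Omega\hat\phi\,d\mu_{\chi_h}$. Now let $\Omega$ increase to $Q$. □

**Lemma 3.5.** *If $L(h)<\infty$, then $\limsup_m\sqrt m\,\|B_m(C_h)-C_h\|_1\le c_1L(h)$.*

*Proof.* Let $(U,V)$ be uniform on $Q$. Given $(U,V)$, let $S\sim\mathrm{Bin}(m-1,U)$ and $S'\sim\mathrm{Bin}(m,V)$ be independent. With further independent uniform variables $\xi,\xi'$, put
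$$U'=\frac{S+\xi}m,\qquad V'=\frac{S'+\xi'}{m+1},\qquad N_m(G)=\sqrt m\,\mathbb E|G(U',V')-G(U,V)|.$$
The pairs $(U,U')$ and $(V,V')$ are independent, and all four variables are uniform. Thus $N_m$ is a continuous seminorm on $L^1(Q)$.

By (2.2), $\partial_uB_m(C_h)(U,V)=\mathbb E(\chi_h(U',S'/m)\mid U,V)$. Moreover, $|S'/m-V'|\le1/m$, and $h(U')$ is uniform and independent of $(S',V')$. Hence
$$\sqrt m\,\|B_m(C_h)-C_h\|_1\le N_m(\chi_h)+m^{-1/2}.\tag{3.2}$$

*Step 1: $N_m(G)\le K\mu_G(Q)$ for bounded $G\in BV_{\rm loc}(Q)$, with $K$ absolute.*

A point $x$ lies between $U$ and $U'$ with probability $2\mathbb P(U\le x<U')$. We claim that this is at most $K\sigma(x)/\sqrt m$. By symmetry, assume $x\le1/2$. If $x<1/m$, then $\mathbb P(U\le x)\le\sqrt{x/m}$. Otherwise, $\mathbb E((U'-u)^2\mid U=u)\le x/m+m^{-2}\le2x/m$ for $u\le x$, and Chebyshev's inequality gives
$$\mathbb P(U\le x<U')\le\int_0^\infty\min\Big(1,\frac{2x}{my^2}\Big)dy=2\sqrt{2x/m}.$$
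This proves the claim, and the same bound holds for $(V,V')$. Now move from $(U,V)$ to $(U',V')$ one coordinate at a time, and bound each increment by the variation of the corresponding slice of $G$. This gives
$$N_m(G)\le K\int\sigma(u)\,d|\partial_uG|+K\int\sigma(v)\,d|\partial_vG|\le2K\mu_G(Q).$$

*Step 2: $\limsup_mN_m(G)\le c_1\mu_G(Q)$ if $G\in BV(Q)$ has compact support.*

First let $G$ be smooth and supported in $\Omega=[\delta,1-\delta]^2$. The joint density of $(U,V)$ and $(U',V')$ at $x=(u,v)$, $x'=(u',v')$ is
$$k_m(x,x')=mP_{\lfloor mu'\rfloor,m-1}(u)\cdot(m+1)P_{\lfloor(m+1)v'\rfloor,m}(v),$$
which we extend by zero outside $Q\times Q$. Integrate $\nabla G$ along the segment from $x$ to $x'$, and substitute $x=y-sz/\sqrt m$ and $x'=y+(1-s)z/\sqrt m$. Then
$$N_m(G)\le\int_0^1\int_\Omega\int_{\mathbb R^2}|\nabla G(y)\cdot z|\,\frac{k_m(x,x')}m\,dz\,dy\,ds.$$
By the local de Moivre–Laplace theorem, $k_m/m$ converges to the centered normal density in $z$ with covariance $\mathrm{diag}(\sigma(y_1)^2,\sigma(y_2)^2)$. The convergence is uniform in $s$, $y\in\Omega$ and bounded $z$.

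To control large $z$, put $i=\lfloor mu'\rfloor$ and $u_i=i/(m-1)$, so that $|u_i-u'|\le1/m$. By Pinsker's inequality,
$$P_{i,m-1}(u)\le P_{i,m-1}(u_i)\,e^{-2(m-1)(u-u_i)^2}\le KP_{i,m-1}(u_i)\,e^{-z_1^2/2}.$$
If $u'\in[\delta/2,1-\delta/2]$, then $\sqrt m\,P_{i,m-1}(u_i)$ is bounded by Stirling's formula. Otherwise $\sqrt m\le2|z_1|/\delta$. The second coordinate is treated in the same way, so
$$k_m/m\le K_\delta(1+|z|)^2e^{-|z|^2/2}.$$

The integral of $|\nabla G(y)\cdot z|$ against the limiting density is $c_1|\nabla_\sigma G(y)|$. Therefore $N_m(G)\le(c_1+o(1))\mu_G(Q)$, where the $o(1)$ depends only on $m$ and $\delta$. Since $\sigma$ is continuous and positive on $[\delta,1-\delta]$, mollification extends this inequality to every $G\in BV(Q)$ supported in the interior of $\Omega$.

*Step 3: the boundary.*

Let $\psi(u,v)=\psi_0(u)\psi_0(v)$, where $\psi_0\in C_c^\infty(0,1)$ equals 1 on $[\delta,1-\delta]$ and is monotone on either side. Then $\iint|\nabla_\sigma\psi|\le4\sqrt\delta$. Applying Step 2 to $\psi\chi_h$ and Step 1 to $(1-\psi)\chi_h$, we get
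$$\limsup_mN_m(\chi_h)\le c_1L(h)+K\mu_{\chi_h}\big(Q\setminus[\delta,1-\delta]^2\big)+K\sqrt\delta$$
with $K$ absolute. Let $\delta\to0$ and use (3.2). □

**Theorem 3.6.** *For every measure-preserving $h$ and every $1\le p<\infty$,*
$$\lim_{m\to\infty}\sqrt m\min_{D\in\mathcal B_m}\|D-C_h\|_p^p=\lim_{m\to\infty}\sqrt m\,\|B_m(C_h)-C_h\|_p^p=c_pL(h)$$
*and*
$$\lim_{m\to\infty}\sqrt m\,\big(1-r(B_m(C_h))\big)=\frac6{\sqrt\pi}L(h),$$
*whether $L(h)$ is finite or not. If $L(h)<\infty$, then also*
$$\lim_{m\to\infty}\sqrt m\,\big(1-\zeta_1(B_m(C_h))\big)=6L_\gamma(h).$$

*Proof.* By Lemma 3.4, for every admissible $\phi$,
$$\liminf_m\mathcal E_m^\phi(D_m)\ge L_{\hat\phi}(h)\quad\text{whenever }D_m\in\mathcal B_m\text{ and }\|D_m-C_h\|_1\to0.\tag{3.3}$$
By Theorem 2.1(1), this applies to $B_m(C_h)$ and to the best approximations. Since $|\partial_uD-\chi_h|\ge\phi_0(\partial_uD)$, all the lower bounds follow. This also settles the case $L(h)=\infty$.

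Let $L(h)<\infty$, $D_m=B_m(C_h)$ and $g_m=\partial_uD_m$. Lemma 3.5 and (3.3) give
$$\mathcal E_m^{\phi_0}(D_m)\to c_1L(h),\qquad\sqrt m\iint\big(|g_m-\chi_h|-\phi_0(g_m)\big)\to0.\tag{3.4}$$
If $\phi$ is admissible, so is $K\phi_0-\phi$ for large $K$. Applying (3.3) to both functions and using the first limit in (3.4), we obtain $\mathcal E_m^\phi(D_m)\to L_{\hat\phi}(h)$. This proves the formulas for $r$ and $\zeta_1$. The Sobolev formula follows from the case $\phi=\phi_0^p$, the second limit in (3.4), and
$$0\le|g_m-\chi_h|^p-\phi_0(g_m)^p\le p\big(|g_m-\chi_h|-\phi_0(g_m)\big).\qquad\square$$

**Corollary 3.7.** *Suppose that the true copula is $C_h$, that $m=m(n)\to\infty$, and that $m^2\ln\ln n=o(n)$. Then the limits in Theorem 3.6 hold almost surely with $C_{m,n}$ in place of $B_m(C_h)$.*

*Proof.* By Theorem 2.1(2), $\|C_{m,n}-B_m(C_h)\|_1=o(m^{-1/2})$ a.s. The derivatives involved are uniformly bounded, so each functional changes by $o(m^{-1/2})$. □

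The degrees $m\asymp(n/\ln\ln n)^{1/3}$ recommended in [21] satisfy these conditions. For them, if $L(h)<\infty$, the squared errors of $\zeta_1(C_{m,n})$ and $r(C_{m,n})$ have exact order $(\ln\ln n/n)^{1/3}$ a.s. This is the order of the upper bound in [21, Corollary 3.3].

**Remark 3.8.** According to [21, Remark 3.5], a Hessian that is bounded on a set of full measure would suffice for $\|B_m(C)-C\|_1=O(m^{-1/2})$. To see that it does not, let $h(u)=u$ on $[1/2,1]$. For $k\ge1$, divide $J_k=[2^{-k-1},2^{-k})$ into $4^k$ equal intervals, and let $h$ map each of them linearly onto $J_k$. Then $h$ preserves measure, and $C_h$ is locally affine on an open set of full measure. However,
$$L(h)\ge\sum_{k\ge1}4^k\,2^{-k-1}\sigma(2^{-k-1})=\infty.$$
So $\sqrt m\,\|D_m-C_h\|_1\to\infty$ for every choice of $D_m\in\mathcal B_m$.

### 3.3. Nonmonotone dependence

We now measure how much longer the graph must be when Spearman's rho is kept away from $\pm1$.

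**Lemma 3.9.** *Let $a\in\{1,\gamma\}$ and $0<\varepsilon\le1$.*

1. *If $|\rho(C_h)|\le1-\varepsilon$, then $L_a(h)-L_a(\mathrm{id})\ge\frac1{400}\,a(\varepsilon^{1/3}/5)\sqrt\varepsilon$.*
2. *There is a measure-preserving involution $h_\varepsilon$ of finite length with $\rho(C_{h_\varepsilon})=1-\varepsilon$ and*
$$L_a(h_\varepsilon)-L_a(\mathrm{id})\le\sqrt{2\varepsilon}\sup_{0<v<\varepsilon^{1/3}}a(v).$$

*Proof.* (1) We may assume that $\chi_h\in BV_{\rm loc}(Q)$. For a.e. $v$, the function $1_{T_v}$ then agrees a.e. with a step function whose jumps do not accumulate in $(0,1)$. Let $\Sigma(v)$ be the sum of $\sigma(x)$ over these jumps $x$.

We have $\sqrt2\,\mu_{\chi_h}\ge\sigma(u)|\partial_u\chi_h|+\sigma(v)|\partial_v\chi_h|$, and $\partial_v\chi_h$ is the law of $(U,h(U))$. By slicing,
$$L_a(h)-L_a(\mathrm{id})\ge\frac1{\sqrt2}\int_0^1a(v)\big(\Sigma(v)-\sigma(v)\big)\,dv.\tag{3.5}$$
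Put $b_+(v)=\lambda(T_v\triangle[0,v])$, $b_-(v)=\lambda(T_v\triangle[1-v,1])$ and $b=\min(b_+,b_-)$. We claim that
$$\Sigma(v)-\sigma(v)\ge\tfrac14\sqrt{b(v)}.\tag{3.6}$$

Let $x_0$ be a jump closest to $1/2$. Let $x_-<x_0<x_+$ be its neighbours among the jumps and the points $0,1$. Then $x_-\le1/2\le x_+$. Thus $s=\max(x_-,1-x_+)$ satisfies
$$s\le\tfrac12,\qquad\sigma(s)\le\sigma(x_0),\qquad\Sigma(v)\ge\sigma(x_0)+\sigma(s).$$
Let $H$ be whichever of $[0,x_0]$ and $[x_0,1]$ agrees with $T_v$ near $x_0$. Both $s_1=\lambda(H\setminus T_v)$ and $s_2=\lambda(T_v\setminus H)$ are at most $s$. So $|v-\lambda(H)|\le s$ and $b(v)\le s_1+s_2+|s_1-s_2|\le2s$. Since $\sigma(x\pm d)^2\le\sigma(x)^2+\sigma(d)^2$,
$$\sigma(v)\le\sqrt{\sigma(x_0)^2+\sigma(s)^2}\le\sigma(x_0)+\tfrac12\sigma(s).$$
Hence $\Sigma(v)-\sigma(v)\ge\frac12\sigma(s)\ge\frac12\sqrt{s/2}$, which proves (3.6).

Next, write $|h(u)-u|=\int|1_{T_v}(u)-1_{[0,v]}(u)|\,dv$. By Minkowski's integral inequality,
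$$\int_0^1\sqrt{b_+}\ge\Big(\int_0^1(h(u)-u)^2du\Big)^{1/2}=\sqrt{\frac{1-\rho(C_h)}6}\ge\sqrt{\frac\varepsilon6}.$$
Comparing $h$ with $1-u$ gives the same final bound for $b_-$. The sets $T_v$ are nested and have measure $v$. So $b_\pm$ are 2-Lipschitz, and $b_\pm\le2\phi_0\le b_++b_-$.

Put $\delta=\varepsilon^{1/3}/5$. If $b_+-b_-$ has no zero in $[\delta,1-\delta]$, then $b$ equals one of $b_\pm$ throughout this interval, and
$$\int_\delta^{1-\delta}\sqrt b\ge\sqrt{\frac\varepsilon6}-\frac{4\sqrt2}3\delta^{3/2}\ge\frac{\sqrt\varepsilon}5.$$
Otherwise $b\ge\delta$ at such a zero, so $b\ge\delta/2$ on a subinterval of length $\delta/4$. In this case
$$\int_\delta^{1-\delta}\sqrt b\ge\frac{\delta^{3/2}}{4\sqrt2}\ge\frac{\sqrt\varepsilon}{64}.$$
Since $a\ge a(\delta)$ on $[\delta,1-\delta]$, the assertion follows from (3.5) and (3.6).

(2) Let $d=(\varepsilon/2)^{1/3}$. Put $h_\varepsilon(u)=d-u$ on $[0,d]$ and $h_\varepsilon(u)=u$ elsewhere. Then $\rho(C_{h_\varepsilon})=1-2d^3=1-\varepsilon$. Apart from a piece of the diagonal, the graph consists of a decreasing segment and a vertical segment in $[0,d]^2$. Each has weighted length at most $d^{3/2}=\sqrt{\varepsilon/2}$. □

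**Theorem 3.10.** *For $\kappa\in\{\zeta_1,r,\omega\}$ and $0<\varepsilon\le1$, let*
$$\kappa^*(m,\varepsilon)=\max\{\kappa(D):D\in\mathcal B_m,\ |\rho(D)|\le1-\varepsilon\}.$$
*Then*
$$\lim_{m\to\infty}\sqrt m\,\big(1-r^*(m,\varepsilon)\big)=\frac6{\sqrt\pi}\min\{L(h):|\rho(C_h)|\le1-\varepsilon\}.\tag{3.7}$$
*Moreover, for all $m\ge m_0(\varepsilon)$ and with absolute implied constants,*
$$\kappa(M_m)-\kappa^*(m,\varepsilon)\asymp\begin{cases}\sqrt{\varepsilon/m},&\kappa=r\text{ or }\omega,\\[2pt]\varepsilon^{5/6}\sqrt{\ln(2/\varepsilon)/m},&\kappa=\zeta_1.\end{cases}$$

*Proof.* First let $\kappa$ be $r$ or $\zeta_1$, and let $\phi$ be its integrand in (2.1).

Take $h$ with $L(h)<\infty$ and $|\rho(C_h)|\le1-\varepsilon$. For any copula $C$, the integral $\iint B_m(C)=(m+1)^{-2}\sum C(i/m,j/m)$ is a Riemann sum of a Lipschitz function. Hence $\rho(B_m(C))=\rho(C)+O(1/m)$. If $B_m(C_h)$ violates the constraint on $\rho$, we can therefore restore it by mixing in $M_m$ or $W_m$ with weight $O(1/m)$. This changes $\kappa$ by $O(1/m)$, so Theorem 3.6 gives
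$$\limsup_m\sqrt m\,\big(1-\kappa^*(m,\varepsilon)\big)\le L_{\hat\phi}(h).\tag{3.8}$$

Conversely, apply Lemma 3.4 to maximizers along a sequence of degrees realizing the lower limit, which is finite by (3.8). Since $\rho$ is continuous under $\|\cdot\|_1$, we obtain $\tilde h$ with $|\rho(C_{\tilde h})|\le1-\varepsilon$ and
$$\liminf_m\sqrt m\,\big(1-\kappa^*(m,\varepsilon)\big)\ge L_{\hat\phi}(\tilde h).\tag{3.9}$$
For $\kappa=r$, the two inequalities prove (3.7) and show that the minimum is attained.

By Theorem 3.6, $\sqrt m\,(1-\kappa(M_m))\to L_{\hat\phi}(\mathrm{id})$. Subtract this from (3.9) and from (3.8) with $h=h_\varepsilon$, and apply Lemma 3.9. For $r$, both resulting bounds have order $\sqrt\varepsilon$. For $\zeta_1$, both have order $\sqrt\varepsilon\cdot\varepsilon^{1/3}\sqrt{\ln(2/\varepsilon)}$.

Finally, $\rho(D^\perp)=\rho(D)$ gives $\omega^*(m,\varepsilon)^2\le r^*(m,\varepsilon)$. The competitors built from the involution $h_\varepsilon$ are symmetric, so $\omega^2=r$ for them. Since $\omega(M_m)^2=r(M_m)\to1$, both bounds for $r$ carry over to $\omega$. □

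## 4. Numerical study

The values in this section come from closed formulas, without simulation. The density of $M_m$ is $m\sum_iP_{i,m-1}(u)P_{i,m-1}(v)$. This is the Durrmeyer kernel, whose eigenfunctions are the orthonormal Legendre polynomials $q_k$ on $\mathbb I$, with eigenvalues $\prod_{j=1}^k\frac{m-j}{m+j}$ [9]. For $k\ge1$,
$$\int_0^1\Big(\int_0^vq_k\Big)^2dv=\frac1{2(2k-1)(2k+3)}.$$
Therefore,
$$r(M_m)=\omega(M_m)^2=\sum_{k=1}^{m-1}\frac3{(2k-1)(2k+3)}\prod_{j=1}^k\Big(\frac{m-j}{m+j}\Big)^2.$$

**Table 1.** The bounds of Theorem 3.2 at the degrees used in the simulations of [21].

| $m$ | 5 | 6 | 8 | 10 | 13 | 15 |
|---|---|---|---|---|---|---|
| least error $e_m$ | 0.185 | 0.170 | 0.150 | 0.135 | 0.119 | 0.112 |
| largest $r$ | 0.279 | 0.325 | 0.397 | 0.451 | 0.509 | 0.540 |
| largest $\omega$ | 0.528 | 0.570 | 0.630 | 0.671 | 0.714 | 0.735 |

These bounds matter even far from complete dependence. The Clayton copula with parameter 2 has $r=9\pi/8-16/5\approx0.334$. So, in the simulation of [21] with $(n,m)=(50,5)$, every run must underestimate $r$ by more than $0.055$.

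For the effect of shape, take $h(u)=|2u-1|$, for which $\rho(C_h)=0$. Then
$$L(h)=\int_0^1\sqrt{(1-v)(1+2v)}\,dv\approx0.885,\qquad L(\mathrm{id})\approx0.555.$$
By Theorem 3.6, to reach the same small Sobolev error as a monotone relationship, this V-shaped one asymptotically needs $(L(h)/L(\mathrm{id}))^2\approx2.54$ times the degree. This holds for every $1\le p<\infty$, even with the best choice of coefficients.
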